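# Learning Deterministic Context-Free Languages without Structural Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**abstract**

We study whether a context-free language can be learned efficiently when nothing is revealed about its derivation trees. We show that every deterministic context-free language can be learned from equivalence queries alone, if the teacher returns the least counterexample. Given a length $N$, the algorithm finds a grammar that is exactly correct on all words of length at most $N$. Its expected running time is polynomial in $N$ and in the size of the smallest deterministic pushdown automaton for the language. Its conjectures are context-free grammars in which derivation trees are counted modulo 2. The same result holds, with small error probability, for a teacher who only counts the words of the language in given regular sets.

## 1 Introduction

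Sakakibara [18] shows that context-free grammars can be learned efficiently when the queries and counterexamples are unlabelled derivation trees. The trees form a regular set, to which Angluin's method [2] extends. However, they describe a particular grammar, and a teacher who knows only the language cannot supply them. Without them, the full class is cryptographically hard to learn from membership and equivalence queries [4]. Among the deterministic context-free languages, polynomial-time algorithms are known for subclasses such as the parenthesis languages [18], the simple deterministic languages [13] and the one-counter languages [6, 16].

This paper gives a polynomial-time algorithm for all deterministic context-free languages, up to any given word length. There is no restriction on the states, stack symbols, turns or $\epsilon$-moves of the automaton. The protocol is the one Ibarra and Jiang [12] used for regular sets (see also [7]): the learner asks only equivalence queries, and the teacher returns the least counterexample. The answers thus depend only on the language. We also show that the answers needed can be computed from the automaton in randomized polynomial time, so no hard computation is passed to the teacher. Bounding the length does not reduce the problem to finite automata, since even the marked palindromes of length $N$ require automata of size exponential in $N$.

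The method is to treat the set of continuations of a prefix as an element of a division ring. Prefixes with the same state and top stack symbol satisfy linear relations, and these remain valid until that stack cell is popped. The learner sees neither states nor pops, but two observations make this harmless. First, prefixes in the wrong state only add unknowns to a linear system, and those unknowns can be set to zero. Second, popping leads to one of a few configurations, which can be recognized by comparison with stored words. Hence an unsolvable system reveals either a new dimension or a new such configuration.

Several ingredients come from earlier work. Rank as a measure of progress is from the learning of multiplicity automata [5, 9], and hypotheses that count modulo 2 are used in [3]. Linear combinations of languages are central to Sénizergues's study of deterministic pushdown automata [20]. Proposition 3 is an analogue of the dimension bounds for linear matrices in [8, 14]. Proposition 4 follows the elimination of divisions by Strassen [21] and by Hrubeš and Wigderson [11].

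The result does not settle learnability from membership queries and *arbitrary* counterexamples. From arbitrary counterexamples alone, even regular sets are cryptographically hard to learn [15]. Also, the output is not a pushdown automaton, and the polynomial bound has large degree.

## 2 Preliminaries

Let $\Sigma$ be a finite ordered alphabet. Words are ordered by length, and words of equal length lexicographically. We write $u\sqsubseteq w$ if $u$ is a prefix of $w$, and $u\sqsubset w$ if it is a proper prefix. For $|u|\le|w|$, the word $u\circ w$ is obtained from $w$ by replacing its first $|u|$ letters with $u$. For example, $ba\circ aaab=baab$. We consider only languages without the empty word.

A *weighted grammar* over a field $K$ has productions of the forms $Y\to a$, $Y\to Y'$ and $Y\to Y'Y''$, each with a weight in $K$, and no cycle of productions of the second form. A nonterminal generates a power series in the noncommuting letters of $\Sigma$. The coefficient of $w$ is the sum, over the derivation trees of $w$, of the products of their weights.

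A *parity grammar* $G$ is a weighted grammar over $\mathbb F_2$. It is an ordinary context-free grammar, and it represents the set $L_\oplus(G)$ of words with an odd number of derivation trees. For an unambiguous grammar this is the usual language. We write $G+G'$ for a grammar generating the sum of the two series, and $zG$ for one that puts the word $z$ in front of every word. A grammar is *graded* if each nonterminal derives words of only one length.

A deterministic pushdown automaton (DPDA) with states $Q$ and stack alphabet $\Gamma$ is *normal* if:

- each move replaces the top symbol by at most two symbols;
- on every input it reads the whole input and halts, never emptying its stack;
- it accepts iff the state in which it halts is final.

The standard constructions [10, Chapter 10] make any DPDA normal with a polynomial increase in its description. The *size* of a normal DPDA is $|Q|+|\Gamma|+|\Sigma|$.

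Fix $N\ge1$ and a normal DPDA of size at most $s$ accepting $L$. All words in this section have length at most $N$. The *residual* of $z$ is $L_z=\{v\in\Sigma^{N-|z|}\mid zv\in L\}$. With noncommuting variables $x_{i,a}$ $(1\le i\le N,\ a\in\Sigma)$, put

$$f_z=\sum_{a_{t+1}\cdots a_N\in L_z}x_{t+1,a_{t+1}}\cdots x_{N,a_N},\qquad t=|z|.$$

Thus $f_z\in\{0,1\}$ if $|z|=N$, and $f_z=\sum_a x_{|z|+1,a}f_{za}$ otherwise.

Substitute for the variables *generic* $m\times m$ matrices, whose entries are independent commuting indeterminates over the algebraic closure of $\mathbb F_2$. By Amitsur's theorem [1], [17, Section 3.2], these matrices lie in a division subring $\Delta_m$ of the ring of $m\times m$ matrices of rational functions. For a matrix $H$ of polynomials, let $\operatorname{rank}_mH$ be its rank over $\Delta_m$. Gaussian elimination over $\Delta_m$ shows that the ordinary rank of $H$ after the substitution is $m\cdot\operatorname{rank}_mH$. We write $\Delta$ for $\Delta_m$, and regard each $f_z$ as an element of $\Delta$.

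Among the configurations visited when exactly $u$ has been read, let $\kappa(u)$ be the first one of least stack height. Its height is $ht(u)$, and its state and top symbol form the *type* of $u$. Note that $|u|$ and $\kappa(u)$ determine $L_u$. A word $y$ is *safe after* $u$ if $ht(uy')\ge ht(u)$ for all $y'\sqsubseteq y$. A word $c$ is *low over* $b$ if $b\sqsubset c$ and $ht(c)\le ht(c')$ whenever $b\sqsubset c'\sqsubseteq c$.

The next two propositions are the properties of pushdown automata on which the algorithm rests. Put

$$d=s^3(N+2),\qquad e=s^5(N+1)^2.$$

**Proposition 1** *There are column vectors $V(u)\in\Delta^d$ with the following property. Suppose $B'\subseteq\Sigma^{|u|}$ and $V(u)$ is in the right span of $\{V(h)\mid h\in B'\}$. Then there are $\alpha_h\in\Delta$ such that*

$$f_{uy}=\sum_{h\in B'}f_{hy}\,\alpha_h\qquad\text{for every } y \text{ safe after } u.$$

*Proof.* Let $\kappa(u)=(q,Z\gamma)$, with $Z$ on top. For $p\in Q$ and $0\le j\le N$, let $g_{p,j}(\gamma)$ be the sum of the monomials, on positions $j+1,\dots,N$, of the words accepted from $(p,\gamma)$. Let $v(u)$ be the column consisting of $1$ and all the $g_{p,j}(\gamma)$. The vector $V(u)$ has one block for each type. It has $v(u)$ in the block of the type of $u$, and zeros elsewhere. This takes at most $d$ coordinates.

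Let $y$ be safe after $u$. Run the automaton from the one-symbol configuration $(q,Z)$ on words $yy'$. By safety, it cannot empty this stack before reading a letter of $y'$. Index the letters of $y'$ from position $|uy|+1$, and define:

- $\lambda_0$, the sum of the monomials of those $y'$ ending at position $N$ for which the run accepts without emptying the stack;
- $\lambda_{p,j}$, the sum of the monomials of those $y'$ ending at position $j$ for which the run empties the stack in state $p$, having read exactly $yy'$.

If $h$ has the length and type of $u$, then $\kappa(h)=(q,Z\gamma')$ for some $\gamma'$. The run from $\kappa(h)$ makes the same moves until $\gamma'$ is exposed. Hence

$$f_{hy}=\lambda_0+\sum_{p,j}\lambda_{p,j}\,g_{p,j}(\gamma')=\lambda\,v(h),$$

where the row $\lambda$ does not depend on $h$.

Now suppose $V(u)=\sum_hV(h)\alpha_h$. Replace $\alpha_h$ by zero whenever the type of $h$ differs from that of $u$. Then $v(u)=\sum_hv(h)\alpha_h$, and multiplying on the left by $\lambda$ gives the claim. Q.E.D.

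**Proposition 2** *For each $b$, the words $c$ that are low over $b$ give at most $e$ different pairs $(|c|,L_c)$.*

*Proof.* A sequence of $\epsilon$-moves raises the stack by less than $|Q||\Gamma|$. Otherwise, take the last visit to each height on the way up. Two of these visits have the same state and top symbol, and the moves between them repeat forever. Hence all heights are at most $s^2(N+1)$.

Let $c$ be low over $b$, and let $ba\sqsubseteq c$. From the moment this letter $a$ has been read until $\kappa(c)$ is reached, the height is at least $ht(c)$. The bottom $ht(c)-1$ symbols therefore do not change during this time. So $\kappa(c)$ is determined by $a$, $ht(c)$ and the type of $c$. Including $|c|$, there are at most $s\cdot s^2(N+1)\cdot s^2\cdot N\le e$ possibilities. Q.E.D.

Solving equations over $\Delta$ introduces inverses, which must be removed to obtain a grammar. Call a matrix *layered* if, for each row, there is a $t\le N$ such that all entries of the row are linear combinations of monomials $x_{t+1,a_{t+1}}\cdots x_{N,a_N}$.

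**Proposition 3** *If $H$ is layered and has at most $k$ rows, then $\operatorname{rank}_{m+1}H\le\operatorname{rank}_mH$ for all $m\ge k(N+1)$.*

*Proof.* Let $r=\operatorname{rank}_{m+1}H$, and assume $r\ge1$. Substitute generic matrices $X_{i,a}$ of order $m+1$, which gives ordinary rank $r(m+1)$. For $i=1,\dots,N$ in turn, we choose an index $j_i$ and set column $j_i$ of every $X_{i,a}$ to zero. We show that this can be done with a loss of at most $k$ in rank at each step.

Let $\rho\le k(m+1)$ be the rank before step $i$. For each $j$, multiply column $j$ of every $X_{i,a}$ by a new indeterminate $\sigma_j$. The rank is still $\rho$. Every entry has total degree at most one in the $\sigma_j$, so a nonzero minor of order $\rho$ has degree at most $\rho$ in them.

If setting $\sigma_j=0$ lowers the rank by $\ell_j$, then $\sigma_j^{\ell_j}$ divides this minor, by the Smith normal form in the variable $\sigma_j$. Hence $\ell_1+\dots+\ell_{m+1}\le k(m+1)$, and some $\ell_j\le k$. Take this $j$ as $j_i$. The other indeterminates $\sigma_{j'}$ can be absorbed into the generic entries.

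After all the steps, the rank is at least $r(m+1)-kN$. Put $j_0=1$, and obtain $X'_{i,a}$ from $X_{i,a}$ by deleting row $j_{i-1}$ and column $j_i$. These are generic matrices of order $m$. From each block row of the substituted matrix delete row $j_t$, where $t$ is the parameter of that row of $H$. Column $j_N$ of every block is now zero, and deleting these columns leaves exactly $H(X')$. Therefore

$$m\cdot\operatorname{rank}_mH\ge r(m+1)-kN-k>(r-1)m,$$

and so $\operatorname{rank}_mH\ge r$. Q.E.D.

Let $K$ be a finite extension of $\mathbb F_2$, and let $A=(A_{i,a})$ be a family of $m\times m$ matrices over $K$. For a polynomial or polynomial matrix $P$, let $\widetilde P$ be the result of substituting $A_{i,a}+aI$ for $x_{i,a}$. It is a matrix of polynomials in the letters of $\Sigma$, with constant term $P(A)$. Observe that

$$\text{the part of }\widetilde{f_z}\text{ of degree }N-|z|\text{ is }\Big(\sum_{v\in L_z}v\Big)I.\tag{1}$$

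**Proposition 4** *Let $m\ge k(N+1)$ and $0\le r<k$. Suppose that*

$$\begin{pmatrix}H&S\\R&f\end{pmatrix}$$

*is a layered matrix of order $r+1$ and of rank $r$ over $\Delta_m$, where $H$ has order $r$ and $H(A)$ is invertible. Then $\widetilde f=\widetilde R\,\widetilde H^{-1}\widetilde S$ as matrices of power series. For $r=0$ the right side is zero.*

*Proof.* The matrix $\widetilde H$ is invertible because its constant term is. Fix a word $v=a_1\cdots a_\ell$. Let $J_a$ be the matrix indexed by $0,\dots,\ell$ that has $1$ at $(j-1,j)$ when $a_j=a$, and zeros elsewhere. The map $a\mapsto J_a$ extends to a homomorphism on power series. The $(0,\ell)$ entry of the image of a series is its coefficient of $v$.

This homomorphism sends $\widetilde P$ to $P(A')$, where $A'_{i,a}=A_{i,a}\otimes I+I\otimes J_a$. In particular, $H(A')$ is invertible and has order $rm(\ell+1)$. By Proposition 3, the whole matrix has rank at most $rm(\ell+1)$ at $A'$. Thus $f(A')=R(A')H(A')^{-1}S(A')$, so the two sides of the claim have the same coefficient of $v$. Q.E.D.

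A graded grammar over $K$ *holds* a matrix of power series if it has a nonterminal for the part of each degree $1,\dots,N$ of each entry. The constant terms are recorded separately. We use three constructions.

**(G1)** A grammar can be extended to hold a sum or product of matrices that it holds. It can also be extended to hold $U=P^{-1}$, if it holds $P$ and the constant term $P_0$ is invertible. Indeed, with subscripts denoting degrees,

$$U_0=P_0^{-1},\qquad U_\ell=-U_0\sum_{j=1}^{\ell}P_jU_{\ell-j}.$$

Each extension adds a number of productions polynomial in $N$ and the dimensions of the matrices, regardless of the size of the grammar.

**(G2)** A grammar over $K$ is turned into a parity grammar as follows. Take a basis of $K$ over $\mathbb F_2$ that begins with $1$, and replace each nonterminal by its coordinates. Use the first coordinate of the chosen start symbol. This preserves a series whose coefficients are $0$ or $1$.

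**(G3)** Suppose a graded parity grammar $G$ for words of length $N$ agrees with $L$ on $u\Sigma^{N-|u|}$. Then $f_u(A)$, and a grammar holding $\widetilde{f_u}$, can be computed in polynomial time. Give a letter $a$ at position $i\le|u|$ the value $I$ if it is the $i$-th letter of $u$, and $0$ otherwise. At a position $i>|u|$ give it the value $A_{i,a}+aI$. Then evaluate every nonterminal of $G$ at every starting position, using (G1).

## 3 The learning algorithm

Let $L$ be the unknown language. An *equivalence query* proposes a parity grammar $G$. The answer is *yes* if $L_\oplus(G)=L$. Otherwise it is the least word on which the two languages differ.

The lengths $1,2,\dots$ are learned in turn. While working on length $N$, we add the grammars already found for shorter lengths to every conjecture. An answer *yes*, or a counterexample longer than $N$, then means that the conjecture is correct on $\Sigma^N$. So we fix $N$ and speak only of grammars for words of length $N$.

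For now, assume that we know a bound $n$ on the size of a normal DPDA for $L$. Put $s=(N+2)n$, take $d$ and $e$ as in Section 2, and put

$$\beta=1+d(e+1)N^2,\qquad \nu=\beta\big(s+(e+1)\beta N\big),\qquad \mu=(dN+1)(e+1)\beta^2\nu,$$

$$m=\beta(N+1).$$

Equalities between the $f_z$ are understood in $\Delta=\Delta_m$. We first describe the algorithm under two idealizations: ranks over $\Delta$ are computed exactly, and a randomly chosen $A$ makes invertible each $H(A)$ that must be inverted. These idealizations and the knowledge of $n$ are removed in the proof of Theorem 7.

A *table* consists of the following data.

- A set $B$ of words, initially $\{\epsilon\}$.
- For each $b\in B$, a set $C(b)$ of proper extensions of $b$, initially $b\Sigma$ (empty if $|b|=N$). Let $C$ be the union of these sets. The *nodes of $b$* are the words $b\circ c$ with $c\in C$ and $|c|>|b|$. They include $C(b)$.
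- For each $b\in B$, a list of *suspects*, initially empty.
- For each node $c$ of $b$, a list $E(b,c)$ of words with prefix $c$, initially empty.

Let $B(b,c)=\{h\in B\mid |b|<|h|\le|c|\}$. A word $w\in E(b,c)$ stands for the equation

$$\sum_{h\in B(b,c)}f_{h\circ w}\,\alpha_h=f_w\tag{2}$$

in unknowns $\alpha_h\in\Delta$. The coefficient rows of each list will be kept left linearly independent. If there are $r$ rows, choose by a fixed rule $r$ columns that form an invertible matrix $H$. Let $S$ be the column of right sides. For any $w\sqsupseteq c$, let $R$ be the row of the $f_{h\circ w}$ in the chosen columns, and define

$$guess(b,c,w)=RH^{-1}S.$$

This is the left side of (2) at one particular solution of the stored equations. It equals $f_w$ iff the bordered matrix of Proposition 4, with $f=f_w$, has rank $r$. That matrix is layered.

A triple $(b,c,w)$, where $c$ is a node of $b$ and $c\sqsubseteq w$, is *legal* if

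- (L1) $guess(b,c,w)\ne f_w$, and
- (L2) no $c'\in C(b)$ with $|c|<|c'|\le|w|$ satisfies $f_{c'\circ w}=f_w$.

A table is changed only by applying the following procedure to a legal triple.

```
Procedure Correct(b, c, w)
   add w to E(b,c);
   If the equations of E(b,c) have no solution then        {a conflict at b}
      add to C(b) all prefixes longer than b of the words in E(b,c);
      append c to the suspects of b;
      empty E(b,c') for every node c' of b;
      If b has e+1 suspects then                           {a reset}
         add all prefixes of these suspects to B;
         give all other data their initial values for the new B.
```

If the new row depends on the old rows, then its value is the same at all solutions of the old equations, and (L1) forces a conflict. So the stored rows do remain independent.

**Proposition 5** *Suppose the $f_z$ come from a normal DPDA of size at most $s$. Then every sequence of legal corrections has length at most $\mu$. Throughout it, $|B|\le\beta$ and $|C|\le\nu$.*

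*Proof.* We claim that at a conflict in $E(b,c)$, at least one of the following holds.

- (a) For some nonempty $u\sqsubseteq c$, the vector $V(u)$ is outside the right span of $\{V(h)\mid h\in B,\ |h|=|u|\}$.
- (b) The set $C(b)$ gains a word $c'$ that is low over $b$, and no previous member of $C(b)$ has the same length and residual as $c'$.

Choose $u$ of least height among the words with $b\sqsubset u\sqsubseteq c$, and suppose that (a) fails. The words of $B$ of length $|u|$ belong to $B(b,c)$. Give them the coefficients of Proposition 1, and set all other unknowns to zero. This satisfies (2) for every $w=uy$ with $y$ safe after $u$.

Since the system has no solution, some $w\in E(b,c)$ has a prefix $c'\sqsupset u$ with $ht(c')<ht(u)$. Take the shortest such prefix of $w$. By the choice of $u$, it is longer than $c$ and low over $b$.

Suppose some $c''\in C(b)$ already had the length and residual of $c'$. Then $f_{c''\circ w}=f_w$. But $C(b)$ has not changed since $w$ was inserted, because every change empties the lists of $b$. This contradicts (L2) for that insertion. Hence (b) holds, and the claim is proved.

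Between two resets, (b) occurs at most $e$ times for each $b$, by Proposition 2. So at a reset, one of the $e+1$ suspects satisfies (a). The reset therefore increases

$$\sum_{p=1}^N\dim\operatorname{span}\{V(h)\mid h\in B,\ |h|=p\}.$$

This sum is at most $dN$, so there are at most $dN$ resets. Each adds at most $(e+1)N$ words to $B$, which gives $|B|\le\beta$.

A system has fewer than $\beta$ unknowns. So a list has fewer than $\beta$ words between corrections, and at most $\beta$ at a conflict. Hence $|C(b)|\le s+(e+1)\beta N$ and $|C|\le\nu$.

Between resets, the conflicts at $b$ divide the corrections at $b$ into at most $e+1$ periods. In each period, each of at most $\nu$ lists receives at most $\beta$ words. Summing over $b$ and over the at most $dN+1$ intervals between resets gives $\mu$. Q.E.D.

The learner will repeatedly build a larger grammar from its current one. To prevent exponential growth, we first use a table to compress grammars.

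The procedure *Compress* receives a graded parity grammar $G$ for $L'\cap\Sigma^N$, where $L'$ has a normal DPDA of size at most $s$. Within this procedure, $f_z$ refers to $L'$. It starts a fresh table, chooses $A$ at random, and builds a grammar $W$ over $K$. A word $z$ is marked *done* when $W$ holds $\widetilde{f_z}$. The procedure calls $Build(\epsilon)$, where a tilde denotes the substitution of Section 2.

```
Procedure Build(z)
   If z is done then return;
   If |z| = N then record the constant ~f_z, mark z done, and return;
   If z is not in B then
      b := the longest prefix of z in B;
      c := a longest node of b with |c| ≤ |z| and f_{c∘z} = f_z;
      w := c∘z;
      For each h in B(b,c) do Build(h∘w);                  {side calls}
      If guess(b,c,w) = f_z then
         extend W to hold ~R (~H)^{-1} ~S, mark z done, and return;
   For each a in Σ do Build(za);                           {z is expanded}
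   extend W to hold the sum over a of (A_{|z|+1,a} + aI) ~f_{za};
   mark z done;
   If z is not in B then
      mark w done, using the nonterminals of z;
      Correct(b, c, w);
      abandon all pending calls and start Build(ε) again.
```

A restart keeps the table, the marks and $W$. When $Build(\epsilon)$ returns, *Compress* takes as start symbol the degree $N$ part of the $(1,1)$ entry of $\widetilde{f_\epsilon}$, and applies (G2).

**Proposition 6** *Compress outputs a graded parity grammar for $L'\cap\Sigma^N$. The size of the output is polynomial in $s$, $N$ and $\log|K|$, independently of $G$. The numbers of calls and of rank computations are polynomial in $s$ and $N$.*

*Proof.* A node $c$ as required exists, since the prefix of $z$ of length $|b|+1$ qualifies. Every correction is legal. Condition (L1) was tested, and (L2) follows from the maximality of $c$, because $c'\circ w=c'\circ z$ when $|c'|>|c|$. Thus there are at most $\mu$ restarts.

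When $w$ is put in $E(b,c)$, it is done, and so is each $h\circ w$ with $h\in B(b,c)$. Hence $W$ holds $\widetilde R$, $\widetilde H$ and $\widetilde S$ whenever they are needed. The marks are correct by Proposition 4. For the mark on $w$, apply that proposition to $f_w-f_z$ with $r=0$. By (1), the output is correct.

It remains to bound the number of calls in one run, during which the table is fixed. Each recursive call either has a longer argument, or has an argument of the same length with a longer prefix in $B$. So no word is called while it is pending, and each word is worked on at most once in the run.

A call that expands a word outside $B$ never returns. All such calls are therefore pending together, and their arguments have different lengths. Thus at most $\beta+N$ words are expanded. Call $\epsilon$ and the one-letter extensions of the expanded words *roots*. There are at most $1+s(\beta+N)$ roots, and every other argument is reached from a root by side calls.

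We claim that every word reached from a root $z$ by side calls has the form

$$h\circ(c_0\circ z),\qquad h\in B,\quad c_0\in C,\quad |h|\le|c_0|\le|z|.$$

The first side call uses a node $b\circ c_0$ and a word $h$ longer than $b$, so it has this form.

Now let $z'=h\circ(c_0\circ z)$, and let $b'$ be its longest prefix in $B$, so that $h\sqsubseteq b'$. Let $b'\circ c_1$, with $c_1\in C$, be the node chosen for $z'$. We have $|c_1|\ge|c_0|$. This is clear if $|b'|\ge|c_0|$. Otherwise $b'\circ c_0$ is both a node of $b'$ and a prefix of $z'$, so it qualifies, and the chosen node is at least as long. The next argument is therefore $h'\circ(c_1\circ z')=h'\circ(c_1\circ z)$ for some $h'\in B(b',b'\circ c_1)$. This proves the claim.

Each root thus leads to at most $\beta\nu$ words by side calls. Each word causes at most $\beta+s$ calls, polynomially many rank computations, and an extension of $W$ of polynomial size by (G1). Q.E.D.

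The learner goes through $\Sigma^N$ in increasing order and tries to guess whole sets $L_z$ at once. It keeps a separate table $T_t$ for each prefix length $1\le t<N$. From here on, $f_z$ again refers to $L$.

For $c\in C(b)$ in the table $T_{|z|}$, the *candidate* $G_c$ is constructed from $guess(b,c,c\circ z)=RH^{-1}S$ as follows. Choose a fresh random $A$. By (G3) and (G1), obtain from the current grammar $G$ a grammar holding $\widetilde R\widetilde H^{-1}\widetilde S$. Take the part of degree $N-|z|$ of its $(1,1)$ entry, and apply (G2).

**The Learning Algorithm LD**

```
G := a grammar for the empty set;  initialize T_1, ..., T_{N-1};
Visit(ε);
Output G.

Procedure Visit(z)
   If |z| = N then
      propose G;
      If the counterexample is z then G := Compress(G + z);
      return;
   If z ≠ ε then, in the table T_{|z|},
      b := the longest prefix of z in B;
      D := {c in C(b) : |c| ≤ |z| and c∘z ≤ z};
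      For each c in D do
         propose G + zG_c;
         If the answer is not a word of length N with prefix z then
            G := Compress(G + zG_c) and return;
   For each a in Σ, in increasing order, do Visit(za);
   If z ≠ ε then, in the table T_{|z|},
      c := a longest word of D with f_{c∘z} = f_z;
      Correct(b, c, c∘z).
```

**Theorem 7** *There is a randomized algorithm with the following property. Let $L$ be any deterministic context-free language. Given $N$, and using only equivalence queries with least counterexamples, the algorithm outputs a parity grammar that agrees with $L$ on all words of length at most $N$. The output is always correct. The expected running time is polynomial in $N$ and the size of the smallest DPDA for $L$.*

*Proof.* It suffices to treat one length $N$. We show that, under the idealizations, $Visit(z)$ with $|z|=t$ has the following behavior. On entry, $G$ represents the words of $L\cap\Sigma^N$ whose prefix of length $t$ is less than $z$. On return, it represents those whose prefix of length $t$ is at most $z$.

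*The required residuals are available.* Words of length $t$ are visited in increasing order, and the correction made for a word $z'$ inserts a word that is at most $z'$. Hence, on entry to $Visit(z)$, all words in the lists of $T_t$ are less than $z$. Moreover, every nonempty word of $B$, and every word of $C(b)\setminus b\Sigma$, is a prefix of a word of length $t$ that is less than $z$.

It follows that $z\notin B$. It also follows that $D$ contains all of $C(b)\setminus b\Sigma$, as well as the prefix of $z$ of length $|b|+1$.

A word $h\in B(b,c)$ is longer than $b$, so it is not a prefix of $z$. Every word of length $t$ beginning with $h$ is therefore less than $z$. Thus all entries of $R$, $H$ and $S$, and all other stored coefficients for $(b,c)$, are $f_u$ with $|u|=t$ and $u<z$. Construction (G3) applies to them. The final correction needs only $f_u$ with $|u|=t$ and $u\le z$, and these are available after the recursive calls.

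*The grammar remains correct.* The conjecture $G+zG_c$ is correct on all words before $z\Sigma^{N-t}$. So its least counterexample lies in $z\Sigma^{N-t}$ iff $L_\oplus(G_c)\ne L_z$. Hence a candidate is accepted iff it is right. Similarly, when $t=N$, the counterexample is $z$ iff $z\in L$.

Each input to *Compress* represents the words of length $N$ in the intersection of $L$ with the set of words whose prefix of length $t$ is at most $z$. The latter set has a finite automaton with at most $N+2$ states. The intersection therefore has a normal DPDA of size at most $s$, and Proposition 6 applies. The stated behavior of *Visit* follows by induction on the recursion.

*There are polynomially many visits.* Suppose all candidates for $z$ are rejected. The recursive calls do not change $T_t$. At the end a suitable $c$ exists, since $D$ contains a prefix of $z$. Put $w=c\circ z$.

If $guess(b,c,w)$ were equal to $f_w=f_z$, then Proposition 4 and (1) would give $L_\oplus(G_c)=L_z$, and $G_c$ would have been accepted. So (L1) holds. Every word of $C(b)$ longer than $c$ belongs to $D$, so the maximality of $c$ gives (L2).

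Thus every visit that makes recursive calls, except $Visit(\epsilon)$, makes a legal correction. By Proposition 5 there are at most $1+N\mu$ such visits, and hence at most $1+s(1+N\mu)$ visits in all. Each makes at most $\nu$ queries. By Proposition 6, the size of $G$ stays below one fixed polynomial.

*Removing the idealizations.* Every algebraic test in the algorithm reduces to computing ranks of layered matrices with at most $\beta$ rows. This covers equality of two polynomials, solvability, the choice of columns, and the testing of a guess. For each such matrix, choose a fresh random $A$, evaluate the entries by (G3), and divide the ordinary rank by $m$.

A nonzero minor of maximal order has degree at most $\beta mN$ in the entries of $A$. By the Schwartz–Zippel lemma [19], it vanishes with probability at most $\beta mN/|K|$. The same bound holds for each $\det H(A)$ that must be nonzero. Within *Compress* a single $A$ is used for $W$, but the matrices $H$ that occur do not depend on it.

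The number of these events is bounded by a polynomial in $n$ and $N$ that does not depend on $K$. So a field $K$ of polynomial size makes the whole execution succeed with probability at least $1/2$, in polynomial time.

*Removing the knowledge of $n$.* For $j=1,2,\dots$, run LD with $j$ in place of $n$. Abandon an attempt if it exceeds its time bound or meets an undefined operation. Check each output by one more equivalence query, and stop at the first correct one. Every attempt with $j$ at least the true size succeeds with probability at least $1/2$. Hence the expected time is polynomial. Q.E.D.

Exact learning is often stated as identification of all of $L$, in time polynomial in the size of the target and the longest counterexample. To obtain that form, propose after each length $N$ an unambiguous grammar for the $N$-th DPDA in a standard enumeration, and halt at the first *yes*. Length $N+1$ is begun only after a counterexample longer than $N$ has been received. This addition is a formality, since those counterexamples may be exponentially long. The substance of Theorem 7 is its polynomial bound at every length.

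Finally, the teacher need not examine grammars at all. A *counting query* gives a deterministic finite automaton and a length, and asks how many words of $L$ of that length the automaton accepts.

**Corollary 8** *There is a randomized algorithm that, given $N$ and $0<\delta\le1/4$, uses only counting queries to a deterministic context-free language $L$. With probability at least $1-\delta$, it outputs a parity grammar that agrees with $L$ on all words of length at most $N$. Its expected running time is polynomial in $N$, $\log(1/\delta)$ and the size of the smallest DPDA for $L$. Only the parities of the counts are used.*

*Proof.* We simulate an equivalence query at the current length, again denoted $N$. Let $g_z$ be the polynomial defined from the conjecture as $f_z$ is from $L$. Distinct words give distinct monomials even when the variables $x_{i,a}$ commute. So the conjecture errs on $z\Sigma^{N-|z|}$ iff $f_z-g_z$ is nonzero as a commutative polynomial.

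Choose random scalars $\xi_{i,a}$ in a field of characteristic 2 with between $2N$ and $4N$ elements. A nonzero difference is detected at $\xi$ with probability at least $1/2$. The value $g_z(\xi)$ is computed as in (G3).

For each field element $\theta$, consider the words $za_{t+1}\cdots a_N$ with $\xi_{t+1,a_{t+1}}\cdots\xi_{N,a_N}=\theta$, where $t=|z|$. A finite automaton with $O(N^2)$ states accepts exactly these words. If $n_\theta$ of them lie in $L$, then $f_z(\xi)=\sum_\theta n_\theta\theta$. So $f_z(\xi)$ is obtained from counting queries.

Test $z=\epsilon$ first. If there is an error, repeatedly append the least letter that preserves an error. This finds the least counterexample. By repeating each test, make the $i$-th simulated query wrong with probability at most $\delta/(2i^2)$. The total probability of a wrong answer is then below $\delta$. Each attempt with a sufficient size bound still succeeds with probability at least $1/4$, so the proof of Theorem 7 gives the time bound. Q.E.D.

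A teacher who has the DPDA answers a counting query in polynomial time, by forming the product automaton and counting derivations in its unambiguous grammar. The simulation above therefore also shows that the answers needed in Theorem 7 can be computed in randomized polynomial time.
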